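# The Exact Sample Complexity of Reward-Free Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax sample complexity of episodic linear mixture Markov decision processes (MDPs) up to a factor $1+o(1)$, with and without knowledge of the reward. Let $d$ be the feature dimension and $H$ the horizon. For large $d$ and polynomially small $\epsilon$, finding $\epsilon$-optimal policies takes $c\,(H-1)^2d^2\epsilon^{-2}$ episodes. Here $c=1/16$ for a single reward, whether or not it is known during exploration. For all rewards at once, $c=1/4$, and $c=1$ if the policies must be deterministic. The last two cases are solved in every dimension and at every confidence level $\delta\le 1/2$. One polynomial-time reward-free algorithm attains all three limits. The lower bound for a known reward uses a random code just above channel capacity and holds against fully adaptive algorithms. It also gives the exact high-dimensional complexity of pure exploration in linear bandits.

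## 1 Introduction

A reinforcement learning (RL) agent is often asked to solve many tasks in one environment, or a task whose reward is still being designed. *Reward-free exploration* (Jin et al., 2020) models this situation. During an *exploration phase* the agent gathers episodes and sees no reward. During a *planning phase* it is handed rewards and must return good policies with no further interaction. The basic question is how much more data this takes than ordinary RL.

Zhang, Zhou and Gu (2021) studied this question for linear mixture MDPs. They proved an upper bound of $\tilde O(H^4d(H+d)\epsilon^{-2})$ episodes and a lower bound of $\tilde\Omega(H^2d\epsilon^{-2})$. Zhang, Zhang and Gu (2023) showed that the right order is $H^2d^2\epsilon^{-2}$ up to logarithms, using an oracle for a nonconvex optimization problem. The order is the same when the reward is known. The price of reward-free exploration therefore lies entirely in the factors that these bounds leave unspecified. They do not tell us whether there is a price at all.

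We compute this price. For fixed confidence, $d\to\infty$ and $\epsilon\le 1/\mathrm{poly}(d,H)$, the minimax number of episodes is $(c+o(1))(H-1)^2d^2\epsilon^{-2}$, with $c$ as follows.

| Task | Randomized policies | Deterministic policies |
|---|---|---|
| One reward, known in advance | $1/16$ | $1/16$ |
| Up to $e^{o(d)}$ rewards, hidden during exploration | $1/16$ | $1/16$ |
| All rewards simultaneously | $1/4$ | $1$ |

Our contributions are the following.

- We give one reward-free algorithm that attains every entry of the table. It runs in polynomial time. To our knowledge, even the order $H^2d^2\epsilon^{-2}$ had been attained in the reward-free setting only with an optimization oracle.
- We prove a matching lower bound for a single *known* reward. Hence knowing the reward during exploration saves nothing to first order. As a special case, finding an $\epsilon$-optimal arm in an $m$-dimensional linear bandit with noise variance $\sigma^2$ takes $(1+o(1))\sigma^2m^2/(4\epsilon^2)$ samples.
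- We prove matching lower bounds for all rewards, in every dimension. Serving all rewards is strictly harder than serving one, and an optimal planner must return randomized policies.
- For time-inhomogeneous linear mixture MDPs and small $\epsilon$, the same algorithm needs $O(H^3d(d+\log(H/\delta))\epsilon^{-2})$ episodes. This removes the $H^4d\epsilon^{-2}$ term of Chen et al. (2022).

**Notation.** We write $|x|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. We put
$$m=d-1,\qquad \sigma=(H-1)/2,\qquad \epsilon_K=\sigma q\sqrt{m/K}.$$
Here $q$ is defined by $\Pr(|\zeta_0|>q)=\delta$ for $\zeta_0\sim N(0,I_m)$. For $\delta\le1/2$ we have $q\ge 2/3$, $q=\Omega(\sqrt m)$ and $q=\sqrt m+O(\sqrt{\log(1/\delta)})$.

## 2 Related Work

**Reinforcement learning with function approximation.** Linear mixture MDPs go back to Modi et al. (2020) and Ayoub et al. (2020). Their minimax regret is known up to logarithms (Zhou et al., 2021; Zhou and Gu, 2022). Optimal experimental design is a standard exploration tool in linear models (Soare et al., 2014; Wagenmaker and Jamieson, 2022). Our planner uses a quadratic uncertainty penalty, an idea found in the regularized pessimism of Xie et al. (2021) and the $\chi^2$ regularization of Huang et al. (2025). We show that one particular weight on this penalty is exactly minimax.

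**Reward-free exploration.** In tabular MDPs, serving all rewards costs a factor of order $|\mathcal S|$ more than serving one (Jin et al., 2020; Ménard et al., 2021; Ridel and Cohen, 2026). A fixed list of hidden rewards costs only logarithmic factors (Zhang, Ma and Singla, 2020; Li et al., 2024). For linear MDPs, Wagenmaker et al. (2022) showed that reward-free and reward-aware RL both scale as $d^2\epsilon^{-2}$. Table 1 lists the results for linear mixture MDPs.

| Result | Episodes, all rewards | Time-homogeneous |
|---|---|---|
| Zhang, Zhou and Gu (2021) | $\tilde O(H^4d(H+d)\epsilon^{-2})$ and $\tilde\Omega(H^2d\epsilon^{-2})$ | yes |
| Zhang, Zhang and Gu (2023) | $\tilde O(H^2d^2\epsilon^{-2})$ and $\Omega(H^2d^2\epsilon^{-2})$ | yes |
| Corollary 6.3 | $(1+o(1))\,(H-1)^2(d-1)q^2/(4\epsilon^2)$ | yes |
| Chen et al. (2022) | $\tilde O(H^3d(H+d)\epsilon^{-2})$ | no |
| Corollary 4.2 | $O(H^3d(d+\log(H/\delta))\epsilon^{-2})$ | no |

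*Table 1. Our bounds require $\epsilon\le1/\mathrm{poly}(d,H,1/\delta)$. The earlier bounds also cover larger $\epsilon$.*

**Sharp asymptotics.** Exact constants are known for best-arm identification as $\delta\to0$ (Garivier and Kaufmann, 2016) and for KL-regularized RL (Liu, 2026). We keep $\delta$ fixed and do not regularize the objective. We know of no earlier exact minimax constant in this regime for high-dimensional linear bandits.

## 3 Preliminaries

An episodic MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H\ge2$, a known initial distribution $\mu$ and an unknown kernel $\mathbb P^*$. No sample bound below depends on $|\mathcal S|$ or $|\mathcal A|$.

A reward is a sequence of functions $r_h:\mathcal S\times\mathcal A\to[0,1]$. The return is $R=\sum_{h=1}^Hr_h(s_h,a_h)$ and the value of a policy is $V^\pi(r)=\mathbb E^\pi R$. Let $\Pi$ be the set of deterministic Markov policies. A *mixed policy* draws an element of $\Pi$ at the start of each episode. We write
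$$\mathrm{gap}(\pi;r)=\max_{\pi'\in\Pi}V^{\pi'}(r)-V^\pi(r).$$

**Definition 3.1 (Linear mixture MDPs).** A map $\phi(s'|s,a)\in\mathbb R^d$ with $d\ge2$ is known, and $\mathbb P^*(s'|s,a)$ is the inner product of $\phi(s'|s,a)$ with an unknown vector.

Our upper bounds need no norm conditions. We choose coordinates as follows. The kernels allowed by Definition 3.1 form a polytope, of dimension at most $m=d-1$ because rows sum to one. Some pairs $(s,a)$ may be unreachable in the first $H-1$ steps under every such kernel. They affect no value, so we replace their rows by a fixed distribution. The resulting kernels have an injective parametrization
$$\mathbb P_\theta(s'|s,a)=\mathbb P_0(s'|s,a)+\langle\varphi(s'|s,a),\theta\rangle,\qquad\theta\in\Theta,\tag{1}$$
where $\Theta$ is a convex body and $\mathbb P^*=\mathbb P_{\theta^*}$. We take its dimension to be $m$, since a smaller dimension only improves the estimates.

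For $\theta$ in the interior of $\Theta$, $\mathbb P_\theta(s'|s,a)=0$ implies $\varphi(s'|s,a)=0$. Define the score $z=\varphi/\mathbb P_\theta$, with $0/0=0$, and the Fisher information
$$F_\pi(\theta)=\mathbb E_\theta^\pi\sum_hz_hz_h^\top .$$
For a function of transitions, the subscript $h$ means evaluation at $(s_{h+1}|s_h,a_h)$, and sums run over $h<H$. The score has conditional mean zero. By our choice of coordinates, $F_\pi(\theta)\succ0$ for the uniformly random policy.

**Definition 3.2 (Minimax sample complexities).** Each of the following is the least $K$ such that, for every $(\mathcal S,\mathcal A,\mu,\phi)$ with dimension $d$ and horizon $H$, some algorithm using at most $K$ episodes meets the stated goal for every $\theta^*$.

- $K_{\rm known}$: the reward $r$ is given before exploration, and the returned policy has gap at most $\epsilon$ with probability at least $1-\delta$.
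- $K_{\rm one}$: the same holds for each fixed $r$, but $r$ is given after exploration.
- $K_{\rm all}$: with probability at least $1-\delta$, the returned policies have gap at most $\epsilon$ for all rewards simultaneously.
- $K^{\det}_{\rm all}$: as for $K_{\rm all}$, but the returned policies must be deterministic.

The learnability definition of Zhang, Zhou and Gu (2021) has the quantifier order of $K_{\rm one}$. The guarantee of Jin et al. (2020) is the simultaneous one.

Throughout, $\eta$ is a slack parameter and $C_0$ is a sufficiently large absolute constant. Unless stated otherwise we assume
$$0<\delta\le\tfrac12,\qquad0<\eta\le1/C_0,\qquad K\ge\big(dH/(\eta\delta)\big)^{C_0}.\tag{2}$$

## 4 Algorithm and Main Results

Exploration produces three objects: a reference kernel $\bar{\mathbb P}$, a function $\omega(s'|s,a)\in\mathbb R^m$ with conditional mean zero under $\bar{\mathbb P}$, and an estimate $\hat u\in\mathbb R^m$. The true kernel is approximated by the member $u=\hat u$ of the family
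$$\bar{\mathbb P}_u=\bar{\mathbb P}\cdot(1+\langle\omega,u\rangle).$$
The algorithm has the following parameters:
$$n=\lfloor(1-2\eta)K\rfloor,\quad n'=\lfloor\eta K\rfloor,\quad\Gamma=\sigma\sqrt{(1+\eta)m},\quad\lambda=\frac q{\Gamma\sqrt n},\quad T=\lceil\eta^{-2}\rceil,\quad p=\frac{\eta\delta}{20},$$
$$L=K^{1/10},\quad n_0=\lceil K^{9/10}\rceil,\quad T_0=\lceil4m\log(n_0H)\rceil,\quad b=m\log(n_0H)+\log(2T_0/p)+4 .$$

### 4.1 Planning phase algorithm

Let $\bar{\mathbb E}$ denote expectation under $\bar{\mathbb P}$. For a given reward, define
$$Y=\sum_h\omega_h,\qquad g^\pi=\bar{\mathbb E}^\pi[RY],\qquad U^\pi(u)=\bar{\mathbb E}^\pi R+\langle g^\pi,u\rangle .$$
Thus $U^\pi(u)$ is the first-order expansion of the value of $\pi$ under $\bar{\mathbb P}_u$.

> **Algorithm 1 (Planning).** Input: $\bar{\mathbb P},\omega,\hat u$ and a reward $r$.
>
> 1. Set $v_1=0$.
> 2. For $t=1,\dots,T$, let $\pi_t\in\Pi$ be optimal for $r$ under $\bar{\mathbb P}_{\hat u-\lambda v_t}$, or arbitrary if this is not a kernel. Set $v_{t+1}=(1-\eta)v_t+\eta g^{\pi_t}$.
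> 3. Output the greedy policy $\pi_1$ and the uniform mixture $\pi^{\rm mix}$ of $\pi_1,\dots,\pi_T$.

This is a Frank–Wolfe iteration for maximizing $U^\pi(\hat u)-\frac\lambda2|g^\pi|^2$ over mixed policies. Each round shifts the model against the policies already chosen.

### 4.2 Exploration phase algorithm

Let $M_\pi$, $\pi\in\Pi$, be positive semidefinite matrices, extended to mixed policies by averaging. Call a mixed policy $\rho$ *balanced* for $M$ if
$$M_\rho\succ0\quad\text{and}\quad\mathrm{tr}(M_\rho^{-1}M_\pi)\le(1+\eta)m\ \text{ for all }\pi.$$
If some $M_\rho$ is positive definite, the maximizer of $\log\det M_\rho$ is balanced by its first-order condition (Kiefer and Wolfowitz, 1960).

Call $\bar\theta\in C$ a *center* of a convex body $C\subset\mathbb R^m$ if:

- **(C1)** every nonnegative affine function $f$ on $C$ has $\max_Cf\le4mf(\bar\theta)$;
- **(C2)** every convex subset of $C$ that misses $\bar\theta$ has at most $3/4$ of the volume of $C$.

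By (C1), a center is an interior point. The centroid is a center. It satisfies (C1) with factor $m+1$ by Minkowski's classical bound, and (C2) with fraction $1-1/e$ by Grünbaum (1960).

> **Algorithm 2 (Exploration).**
>
> 1. Set $C=\Theta$. Repeat at most $T_0$ times:
>    - Let $\bar\theta$ be a center of $C$, and let $\rho_0$ be balanced for $F(\bar\theta)$.
>    - Run $\rho_0$ for $n_0$ new episodes. Let $\ell(\theta)$ be the sum of $\log\mathbb P_\theta$ over their transitions.
>    - Find $\theta_1\in C$ with $\ell(\theta_1)\ge\max_C\ell-1$. Set $C\leftarrow\{\theta\in C:\ell(\theta)\ge\ell(\theta_1)-b\}$.
>    - If $\bar\theta\in C$, leave the loop.
> 2. Set $\bar{\mathbb P}=\mathbb P_{\bar\theta}$ and $J=F_{\rho_0}(\bar\theta)$. With $z$ the score at $\bar\theta$, set
> $$\tilde z=z\,\mathbf 1\{\|z\|_{J^{-1}}\le L\},\qquad G_\pi=\bar{\mathbb E}^\pi\sum_h\tilde z_h\tilde z_h^\top+L^{-2}J.$$
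> 3. Let $\rho$ be balanced for $(G_\pi)$. Set $G=G_\rho$ and $\omega=G^{-1/2}(\tilde z-\bar{\mathbb E}[\tilde z\mid s,a])$.
> 4. Run $\rho$ for two batches of $n$ and $n'$ episodes. Let $\hat u$ and $\hat u'$ be the batch averages of $Y$.

Step 1 is the center-of-gravity method, which applies because $\ell$ is concave. It uses a vanishing share of the episodes. Steps 2–4 form a truncated version of Le Cam's one-step estimator. Truncation keeps rare transitions from inflating the variance, so we need no lower bound on transition or visitation probabilities. The second batch is used in Section 5.

### 4.3 Implementation details

We count real arithmetic operations. Algorithm 1 solves $T$ MDPs and evaluates $T$ policies, because $g^\pi=\bar{\mathbb E}^\pi\sum_h\bar V^\pi_{h+1}(s_{h+1})\,\omega_h$, where $\bar V^\pi$ is the value function under $\bar{\mathbb P}$.

To find a balanced policy, start from the uniform one. In both of our uses, maximizing $\mathrm{tr}(M_\rho^{-1}M_\pi)$ over $\pi$ is a dynamic program. If the maximum $\tau$ exceeds $(1+\eta)m$, mix in the maximizer with weight $\alpha=\eta/(6m)$. Then $\log\det M_\rho$ grows by at least
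$$(m-1)\log(1-\alpha)+\log(1-\alpha+\alpha\tau)\ge\eta^2/12.$$
Since $M_\pi\preceq|\mathcal A|^HM_{\rm unif}$, this stops after $O(mH\eta^{-2}\log|\mathcal A|)$ steps.

Finding $\theta_1$ is a convex program. For the center, take any point within distance $0.1$ of the centroid when $C$ is in isotropic position. It satisfies (C1) because $C$ then contains the unit ball around its centroid. It satisfies (C2) because every halfspace containing it has volume fraction at least $1/e-0.1$, and it can be found by sampling in randomized polynomial time (Bertsimas and Vempala, 2004). Each new set $C$ contains a copy of the previous one scaled by $1/(n_0H)$ about $\theta_1$, which supplies the inner ball these routines need.

The total time is polynomial in $|\mathcal S|,|\mathcal A|,d,H,K$ and the logarithm of the ratio of the outer and inner radii of $\Theta$. The proofs leave room for the sampling routine to fail with probability $p$.

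### 4.4 Sample complexity

**Theorem 4.1 (All rewards).** Assume (2). Algorithm 2 uses at most $K$ episodes. With probability at least $1-\delta$, for all rewards $r$ simultaneously,
$$\mathrm{gap}(\pi^{\rm mix};r)\le(1+O(\eta))\,\epsilon_K,\qquad\mathrm{gap}(\pi_1;r)\le(2+O(\eta))\,\epsilon_K .$$

**Corollary 4.2.** Suppose each step $h$ has its own unknown vector in $\mathbb R^d$, and $\epsilon\le(\delta/(dH))^{C}$ for a large absolute constant $C$. After $O(H^3d(d+\log(H/\delta))\epsilon^{-2})$ episodes, with probability at least $1-\delta$, the greedy policy is $\epsilon$-optimal for all rewards.

## 5 Improved Algorithm for Few Rewards

Let $e$ be the error of $\hat u$, and let $\pi^*$ be optimal for $r$. The proof of Theorem 4.1 gives
$$\mathrm{gap}(\pi^{\rm mix};r)\le\big(\tfrac12+O(\eta)\big)\epsilon_K+\tfrac12\langle g^{\pi^*},e\rangle.\tag{3}$$
A reward chosen after seeing $e$ can align $g^{\pi^*}$ with it. For a reward fixed in advance, the two vectors are nearly orthogonal in high dimension, and the gap is halved.

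To obtain a deterministic policy, let $\pi^{\rm sel}$ maximize $U^{\pi_t}(\hat u')$ among $\pi_1,\dots,\pi_T$.

**Theorem 5.1 (Few rewards).** Assume (2). Let $\mathcal R$ be a fixed set of $N$ rewards, unknown to the algorithm, with $\log(N/(\eta\delta))\le\eta^3d$. With probability at least $1-\delta$, for all $r\in\mathcal R$,
$$\mathrm{gap}(\pi^{\rm sel};r)\le\big(\tfrac12+O(\eta)\big)\epsilon_K .$$

## 6 Lower Bound of Sample Complexity

We use the three-state layout of Zhang, Zhou and Gu (2021), with different actions, priors and rewards. Episodes start at $s_0$, and the states $s_+$ and $s_-$ are absorbing. The actions are finitely many unit vectors in $\mathbb R^m$. For a small $\gamma>0$ and an unknown $x\in\mathbb R^m$,
$$\mathbb P(s_\pm|s_0,a)=\tfrac12\big(1\pm\gamma\langle a,x\rangle\big).\tag{4}$$
This is a linear mixture MDP with $\phi(s_\pm|s_0,a)=\frac12(1,\pm a)$, $\phi(s_\pm|s_\pm,a)=(1,0)$ and parameter $(1,\gamma x)$. It satisfies the usual normalization: the parameter has norm at most $2$, and $|\sum_{s'}\phi(s'|s,a)V(s')|\le1$ for all $V:\mathcal S\to[0,1]$.

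Our rewards equal $1$ at $s_+$ and $0$ at $s_-$. So the value of a first action $a$ is
$$r_1(s_0,a)+\sigma+\sigma\gamma\langle a,x\rangle.\tag{5}$$

**Theorem 6.1 (All rewards).** Assume (2). There are a model of the form (4) and a set $\mathcal R$ of at most $\eta^{-O(d)}/\delta$ rewards with the following property. For every algorithm that knows $\mathcal R$ and uses $K$ episodes, there is a parameter under which, with probability greater than $\delta$, the policy returned for some $r\in\mathcal R$ has gap greater than $(1-O(\eta))\epsilon_K$. For deterministic policies the threshold is $(2-O(\eta))\epsilon_K$.

**Theorem 6.2 (One known reward).** Let $\eta\le1/C_0$, $d\ge d_0(\eta)$ and $K\ge d^8$. There are a model of the form (4) and a reward $r$ with the following property. For every algorithm that knows $r$ and uses $K$ episodes, there is a parameter under which, with probability at least $1-\eta$, the returned policy has gap at least
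$$\big(\tfrac12-O(\eta)\big)\,\sigma m/\sqrt K .$$

In Theorem 6.2, $x$ is one of about $2^{m/2}$ random codewords, and the actions are their directions. The best action has $\langle a,x\rangle\approx\sqrt m$. The learner's estimate of $x$ has length at most about $\sqrt{m/2}$, and a typical vector has cosine about $1/\sqrt2$ with the nearest action. Together these give $\sqrt m/2$. The main work is to show that adaptive sampling cannot profitably steer the estimate toward a codeword.

**Corollary 6.3 (Exact sample complexities).** Let $\delta\le1/2$, $\eta\le1/C_0$ and $\epsilon\le(\eta\delta/(dH))^{C_0}$. For all $d,H\ge2$,
$$K_{\rm all}=(1\pm O(\eta))\frac{(H-1)^2(d-1)q^2}{4\epsilon^2},\qquad K^{\det}_{\rm all}=(1\pm O(\eta))\frac{(H-1)^2(d-1)q^2}{\epsilon^2}.$$
If also $d\ge d_0(\eta,\delta)$, then both $K_{\rm known}$ and $K_{\rm one}$ equal
$$(1\pm O(\eta))\frac{(H-1)^2d^2}{16\epsilon^2},$$
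whether or not randomized policies are allowed.

**Corollary 6.4 (Linear bandits).** Consider linear bandits with finitely many arms in $\mathbb R^m$ and $N(0,\sigma^2)$ noise, for any $\sigma>0$. Let $\delta,\eta$ be as above, $m\ge m_0(\eta,\delta)$ and $\epsilon\le\sigma m^{-4}$. In the worst case over arm sets, the least number of samples that finds an $\epsilon$-optimal arm with probability $1-\delta$ is $(1\pm O(\eta))\,\sigma^2m^2/(4\epsilon^2)$.

**Remark 6.5.** Theorems 5.1 and 6.1 show that the price comes from the number of rewards, not from hiding them. For $N$ rewards and randomized policies, the constant is $1/16$ when $\log N=o(d)$, even if the rewards are hidden. It is $1/4$ when $(\log N)/d\to\infty$, even if they are known.

## 7 Conclusion

We found the first-order minimax sample complexity of linear mixture MDPs and attained it in polynomial time. In high dimension, hiding the reward is free, serving all rewards costs a factor of four, and doing so with deterministic policies costs another factor of four. The exact constant when $\log N$ is proportional to $d$ remains open. So does the largest $\epsilon$ for which our formulas hold.

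## A Proofs of Upper Bounds

In Appendices A and B, $\lesssim$ hides a factor $(dH\log K/(\eta\delta))^{O(1)}$. By (2), with $C_0$ large enough, a quantity $\lesssim K^{-1/20}$ is smaller than each fixed power of $\eta\delta/(dH)$ that we need. We write
$$\Delta=\theta^*-\bar\theta,\qquad u^*=G^{1/2}\Delta,\qquad e=u^*-\hat u,\qquad e'=u^*-\hat u'.$$

The Gaussian isoperimetric inequality says that the $t$-neighborhood of a set of measure $\Phi(y)$ has measure at least $\Phi(y+t)$, where $\Phi$ is the normal distribution function. The normal hazard rate is at least $1/2$ on $[-1/4,\infty)$. Hence
$$\Pr(|\zeta_0|>q+\eta)\le\delta\exp(-\eta/2),\qquad\Pr(|\zeta_0|>q-\eta)\ge\delta\exp(\eta/2).\tag{6}$$

### A.1 Proof of Theorem 4.1

The first lemma is a deterministic fact about the planner.

**Lemma A.1 (Planning).** Suppose $|g^\pi|\le\Gamma$ for all $\pi$, and each $\pi_t$ maximizes $U^\pi(\hat u-\lambda v_t)$ up to an additive error $\kappa$. Then for every $\pi$,
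$$U^\pi(u^*)-U^{\pi_1}(u^*)\le\langle g^\pi-g^{\pi_1},e\rangle+\kappa,$$
$$U^\pi(u^*)-U^{\pi^{\rm mix}}(u^*)\le\frac{|\lambda g^\pi+e|^2}{4\lambda}+\frac{\eta|e|^2}{2\lambda}+2\eta\lambda\Gamma^2+\kappa .$$

The next three lemmas describe the output of exploration.

**Lemma A.2 (Localization).** With probability at least $1-p$,
$$\max_\pi\|\Delta\|^2_{F_\pi(\bar\theta)}\le\beta^2:=216\,m^2Hb/n_0.$$
In particular $\beta\lesssim K^{-9/20}$.

**Lemma A.3 (Linearization).** On the event of Lemma A.2, for all rewards and policies:

1. $|g^\pi|\le\Gamma$.
2. $|V^\pi(r)-U^\pi(u^*)|\lesssim K^{-11/20}$.
3. If $|u|\le1/(2L^2)$, then $\bar{\mathbb P}_u$ is a kernel, and the value of $\pi$ under it is within $22mH^2|u|^2$ of $U^\pi(u)$.

**Lemma A.4 (Gaussian error).** Condition on an outcome of Step 1 that satisfies Lemma A.2. On an extended probability space there is a centered Gaussian vector $\zeta$ with covariance at most $I$ such that $\Pr(|\sqrt n\,e-\zeta|>\eta)\le p$. The same holds for $\sqrt{n'}\,e'$, with a vector $\zeta'$ independent of the first batch.

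*Proof of Theorem 4.1.* Step 1 uses at most $T_0n_0\le\eta K$ episodes, so the total is at most $K$.

By (6), $\Pr(|\zeta|>q+\eta)\le\delta-8p$. So with probability at least $1-\delta+6p$, the event of Lemma A.2 holds and
$$|\sqrt n\,e-\zeta|\le\eta,\qquad|e|\le(q+2\eta)/\sqrt n\le(1+3\eta)\lambda\Gamma.\tag{7}$$
We work on this event.

Since $|u^*|^2=\Delta^\top G\Delta\le2\beta^2$ and $|v_t|\le\Gamma$, we have $|\hat u-\lambda v_t|\lesssim K^{-9/20}$. Part 3 of Lemma A.3 shows that Lemma A.1 applies with $\kappa\lesssim K^{-9/10}$. This error and the error in part 2 are both at most $\eta\epsilon_K$.

Note that $\lambda\Gamma^2=(1+O(\eta))\epsilon_K$. Take $\pi=\pi^*$ in Lemma A.1 and expand the square. By (7),
$$\frac{|\lambda g^{\pi^*}+e|^2}{4\lambda}\le\big(\tfrac12+O(\eta)\big)\lambda\Gamma^2+\tfrac12\langle g^{\pi^*},e\rangle ,$$
and the remaining terms are $O(\eta)\epsilon_K$. This proves (3) for all rewards.

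Finally, $|\langle g^\pi,e\rangle|\le\Gamma|e|\le(1+O(\eta))\epsilon_K$ for all policies and rewards. Substituting into (3) and into the first inequality of Lemma A.1 gives the two claims. ∎

### A.2 Proof of Corollary 4.2

Include the step index in the state. The model then has the form (1) with dimension at most $(H-1)(d-1)$, and the proof above uses only this form. Run the algorithm with this value of $m$, with $\eta=1/C_0$ and with confidence $\delta/2$.

The score at step $h$ lies in its own block of at most $d$ coordinates. So $J$ and $G$ are block diagonal, and $\omega_h$ lies in block $h$.

Fix $\pi\in\Pi$, and let $D_h$ be the increment of the Doob martingale of $R$ at transition $h$ under $\bar{\mathbb P}$. Given $s_1$, the return lies in an interval of length $2\sigma$, so $\sum_h\bar{\mathbb E}^\pi D_h^2\le\sigma^2$. Block $h$ of $g^\pi$ is $g^\pi_{(h)}=\bar{\mathbb E}^\pi[D_h\omega_h]$. By Cauchy–Schwarz,
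$$\sum_h|g^\pi_{(h)}|\le\sigma\Big(\sum_h\bar{\mathbb E}^\pi|\omega_h|^2\Big)^{1/2}\le\sigma\sqrt{\mathrm{tr}(G^{-1}G_\pi)}\le\Gamma=O(\sqrt{H^3d}).$$
Hence $|\langle g^\pi,e\rangle|\le\Gamma\max_h|e_{(h)}|$.

With probability at least $1-\delta/2$, every block of $\zeta$ has norm at most $\sqrt d+\sqrt{2\log(2H/\delta)}$. By (7) and the first inequality of Lemma A.1, the gap of $\pi_1$ is then $O\big(\sqrt{H^3d(d+\log(H/\delta))/K}\big)$. ∎

### A.3 Proof of Theorem 5.1

Let $\tau=\sqrt{2\log(2NT/p)}$. Then $\tau\ge1$, and the assumption on $N$ gives $\tau=O(\eta^{3/2}q)$.

Given Step 1, the $N$ vectors $g^{\pi^*}$, one for each reward, are fixed. So with probability at least $1-p$ they all satisfy $\langle g^{\pi^*},\zeta\rangle\le\Gamma\tau$. On the event (7), inequality (3) then gives
$$\mathrm{gap}(\pi^{\rm mix};r)\le(\tfrac12+O(\eta))\epsilon_K\quad\text{for all }r\in\mathcal R .$$

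Given also the first batch, the $NT$ vectors $g^{\pi_t}$ are fixed. By Lemma A.4, with probability at least $1-2p$ they all satisfy
$$|\langle g^{\pi_t},e'\rangle|\le2\Gamma\tau/\sqrt{n'}=O(\eta)\epsilon_K.$$
By part 2 of Lemma A.3, the value of $\pi^{\rm sel}$ is then within $O(\eta)\epsilon_K$ of $\max_tV^{\pi_t}(r)$. This maximum is at least the value of $\pi^{\rm mix}$. The total failure probability is at most $\delta-3p$. ∎

## B Missing Proofs in Appendix A

### B.1 Proof of Lemma A.1

Write $g_t=g^{\pi_t}$ and $y_t=e+\lambda v_t$, so that $u^*=(\hat u-\lambda v_t)+y_t$. By the choice of $\pi_t$,
$$U^\pi(u^*)-U^{\pi_t}(u^*)\le\langle g^\pi-g_t,y_t\rangle+\kappa .$$
The case $t=1$ is the first claim.

For the second, split $g^\pi-g_t=(g^\pi-v_t)+(v_t-g_t)$. Completing the square gives
$$\langle g^\pi-v_t,y_t\rangle=\frac1\lambda\langle\lambda g^\pi+e-y_t,\;y_t\rangle\le\frac{|\lambda g^\pi+e|^2}{4\lambda}.$$
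Since $y_{t+1}-y_t=\eta\lambda(g_t-v_t)$, we also have
$$\langle v_t-g_t,y_t\rangle=\frac{|y_t|^2-|y_{t+1}|^2}{2\eta\lambda}+\frac{\eta\lambda}2|g_t-v_t|^2 .$$
Average over $t$, and use $y_1=e$, $|g_t-v_t|\le2\Gamma$ and $T\ge\eta^{-2}$. ∎

### B.2 Proof of Lemma A.2

Put $\alpha=1/(n_0H)$. Since $\mathbb P_\theta$ is affine and nonnegative, for all $\theta,\theta'\in\Theta$,
$$\ell((1-\alpha)\theta+\alpha\theta')\ge\ell(\theta)+n_0H\log(1-\alpha)\ge\ell(\theta)-2.\tag{8}$$
This is the shrinking argument of Blum and Kalai (1999).

Fix a round and condition on the past. Let $\mathsf h$ be the Hellinger distance, $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Let $\mathsf h_0$ be the distance between the laws of one episode of $\rho_0$ under $\bar\theta$ and under $\theta^*$. Then
$$\mathbb E\Big[\frac1{\mathrm{vol}\,C}\int_C\exp\big(\ell(\theta)-\ell(\theta^*)\big)d\theta\Big]\le1,\qquad\mathbb E\exp\frac{\ell(\bar\theta)-\ell(\theta^*)}2=\Big(1-\frac{\mathsf h_0^2}2\Big)^{n_0}.$$
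By (8), the average of $\exp\ell$ over $C$ is at least $\alpha^m\exp(\ell(\theta_1)-2)$. Apply Markov's inequality to both expectations and take a union bound over rounds. With probability at least $1-p$, every round satisfies
$$\ell(\theta_1)-\ell(\theta^*)\le b-2,\qquad n_0\mathsf h_0^2\le\ell(\theta^*)-\ell(\bar\theta)+2\log(2T_0/p).\tag{9}$$

By (8) and (9), the set $(1-\alpha)\theta^*+\alpha\Theta$ always stays in $C$. It contains $\theta^*$ and has volume $\alpha^m\,\mathrm{vol}\,\Theta$. By (C2), each round that removes $\bar\theta$ multiplies the volume of $C$ by at most $3/4$. Since $(3/4)^{T_0}<\alpha^m$, some round keeps $\bar\theta$. In that round $\ell(\theta^*)-\ell(\bar\theta)\le b+1$, so $n_0\mathsf h_0^2\le3b$.

Let $P_h$ and $Q_h$ be the laws of $(s_h,a_h)$ under $\bar\theta$ and $\theta^*$ in that round. By the triangle inequality and data processing,
$$\mathsf h(P_h\otimes\bar{\mathbb P},P_h\otimes\mathbb P^*)\le\mathsf h(P_h\otimes\bar{\mathbb P},Q_h\otimes\mathbb P^*)+\mathsf h(Q_h,P_h)\le2\mathsf h_0 .$$
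By (C1), $\mathbb P^*\le4m\bar{\mathbb P}$. So, entrywise,
$$\bar{\mathbb P}\langle z,\Delta\rangle^2=(\mathbb P^*-\bar{\mathbb P})^2/\bar{\mathbb P}\le9m\big(\sqrt{\mathbb P^*}-\sqrt{\bar{\mathbb P}}\big)^2 .$$
Summing over $h$ gives $\|\Delta\|_J^2\le36mH\mathsf h_0^2\le108mHb/n_0$. Since $\rho_0$ is balanced, $F_\pi(\bar\theta)\preceq2mJ$ for all $\pi$, and the lemma follows. ∎

### B.3 Proof of Lemma A.3

We first expand the likelihood ratio of an episode.

**Lemma B.1.** Let $\bar{\mathbb P}\cdot(1+x)$ be a kernel, and let $W=\prod_h(1+x_h)$. If $\bar{\mathbb E}^\pi\sum_hx_h^2\le\tau^2$, then
$$\bar{\mathbb E}^\pi\Big|W-1-\sum_hx_h\Big|\le11H\tau^2 .$$

*Proof.* The $x_h$ are martingale differences, and the partial products $W_h$, with $W_0=1$, form a nonnegative martingale. Let $j$ be the first $h$ with $W_h>2$, or $H-1$ if there is none. Let $E=\{W_j>2\}$. Since $W_{h-1}\le2$ for $h\le j$, we have $\bar{\mathbb E}^\pi(W_{h\wedge j}-1)^2\le4\tau^2$ for all $h$. In particular $\Pr(E)\le4\tau^2$. Now write
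$$W-1-\sum_hx_h=\sum_{h\le j}(W_{h-1}-1)x_h+(W-W_j)\mathbf 1_E-\mathbf 1_E\sum_{h>j}x_h .$$
By Cauchy–Schwarz, the first and third terms have $L^1$ norms at most $2H\tau^2$ and $2\tau^2$. The second has $L^1$ norm at most
$$2\bar{\mathbb E}^\pi[W_j\mathbf 1_E]\le4\bar{\mathbb E}^\pi(W_j-1)^2\le16\tau^2.$$
The total is at most $11H\tau^2$ because $H\ge2$. ∎

Since $G\succeq L^{-2}J$ and the $\omega_h$ are martingale differences,
$$|\omega|\le2L^2,\qquad\bar{\mathbb E}^\pi YY^\top=\bar{\mathbb E}^\pi\sum_h\omega_h\omega_h^\top\preceq G^{-1/2}G_\pi G^{-1/2}\preceq(1+\eta)mI.\tag{10}$$

*Part 1.* Given $(s_1,a_1)$, the vector $Y$ has mean zero. So $g^\pi=\bar{\mathbb E}^\pi[(R-r_1(s_1,a_1)-\sigma)Y]$. The scalar factor lies in $[-\sigma,\sigma]$. By (10), $\langle g^\pi,v\rangle\le\Gamma$ for every unit vector $v$.

*Part 2.* Apply Lemma B.1 with $x=\langle z,\Delta\rangle$. Then $V^\pi(r)$ is within $11H^2\beta^2$ of $\bar{\mathbb E}^\pi[R(1+\sum_h\langle z_h,\Delta\rangle)]$. The function $\langle z,\Delta\rangle-\langle\omega,u^*\rangle$ equals $\langle z-\tilde z,\Delta\rangle$ minus its conditional mean. Hence
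$$\bar{\mathbb E}^\pi\sum_h\big|\langle z_h,\Delta\rangle-\langle\omega_h,u^*\rangle\big|\le\frac2L\,\bar{\mathbb E}^\pi\sum_h|\langle z_h,\Delta\rangle|\,\|z_h\|_{J^{-1}}\le\frac{2\beta\sqrt{2m}}L .$$
The claim follows from $R\le H$ and $\beta/L\lesssim K^{-11/20}$.

*Part 3.* By (10), $|\langle\omega,u\rangle|\le1$, so $\bar{\mathbb P}_u$ is a kernel. Apply Lemma B.1 with $x=\langle\omega,u\rangle$ and $\tau^2=2m|u|^2$. ∎

### B.4 Proof of Lemma A.4

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $X$ be a sum of independent centered vectors $X_i\in\mathbb R^m$, let $t>0$, and put $B=mt^{-3}\sum_i\mathbb E|X_i|^3$. Then $X$ can be coupled with $Z\sim N(0,\mathrm{Cov}\,X)$ so that
$$\Pr(|X-Z|>3t)=O\big(B(1+|\log B|/m)\big).$$

Under the policy $\rho$ we have $\bar{\mathbb E}^\rho Y=0$ and
$$\bar{\mathbb E}^\rho\Big[Y\sum_h\langle z_h,\Delta\rangle\Big]=G^{-1/2}(G-L^{-2}J)\Delta .$$
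This vector differs from $u^*$ by $L^{-2}\|J\Delta\|_{G^{-1}}\le\beta/L$ in norm. Since $|Y|\le2HL^2$, Lemma B.1 shows that under the true kernel
$$|\mathbb E^\rho Y-u^*|\le\beta/L+22H^2L^2\beta^2\lesssim K^{-11/20}.$$
So the bias of $\sqrt n\,e$ is at most $\eta/3$.

For a unit vector $v$, (10) with $\pi=\rho$ gives $\bar{\mathbb E}^\rho\langle v,Y\rangle^2\le1$. Also $\bar{\mathbb E}^\rho|W-1|\le\beta+11H\beta^2$ by Lemma B.1. Therefore
$$\mathbb E^\rho\langle v,Y\rangle^2\le1+\kappa',\qquad\kappa':=4H^2L^4(\beta+11H\beta^2)\lesssim K^{-1/20}.$$

The summands $X_i=(\mathbb E^\rho Y-Y^i)/\sqrt n$ thus satisfy $\sum_i\mathbb E|X_i|^3\lesssim L^2/\sqrt K=K^{-3/10}$. The coupling gives a Gaussian $Z$ with covariance at most $(1+\kappa')I$ that is within $\eta/3$ of $X$ with probability at least $1-p/2$.

Put $\zeta=Z/\sqrt{1+\kappa'}$. By Markov's inequality, $|Z-\zeta|\le\kappa'|\zeta|\le\eta/3$ with probability at least $1-p/2$. Adding the three errors proves the claim. The second batch is coupled independently in the same way. ∎

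## C Proofs of Lower Bounds

We may assume the algorithm uses exactly $K$ episodes. We regard its random seed as drawn before the first episode. In model (4), let $a_k$ be the first action of episode $k$, and let $y_k=\pm1$ be the sign of the state reached. Define
$$A_k=I+\gamma^2\sum_{i\le k}a_ia_i^\top,\qquad\hat x_k=\gamma A_k^{-1}\sum_{i\le k}y_ia_i,\qquad\nu_k=N(\hat x_k,A_k^{-1}).$$
In particular $\nu_0=N(0,I)$.

Let $\Pr_x$ be the law of the interaction under $x$, and let $\mathbb E_0$ denote expectation under $x=0$. For a set $\mathcal X$ inside the centered ball of radius $\varrho$, define a measure on pairs of a parameter and an interaction by
$$\mathbb Q=\mathbf 1_{\mathcal X}(x)\,\nu_0(dx)\,{\Pr}_x .$$
Its total mass is $\nu_0(\mathcal X)$.

The first lemma lets us treat $\nu_k$ as a posterior. Its proof uses the method of mixtures, as in Abbasi-Yadkori et al. (2011).

**Lemma C.1.** Let $\gamma\varrho\le1/2$, $\xi=K(\gamma\varrho)^3$ and $f_k=d\nu_k/d\nu_0$. There are variables $D_k\ge0$ with $\mathbb E_0D_k\le1$ such that, for $x\in\mathcal X$, the likelihood ratio $W_k(x)$ of $\Pr_x$ to $\Pr_0$ over the first $k$ episodes satisfies
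$$e^{-\xi}D_kf_k(x)\le W_k(x)\le e^\xi D_kf_k(x).$$
Consequently, for every set $B\subset\mathbb R^m$ determined by the seed and the first $k$ episodes,
$$\mathbb Q(x\in B)\le e^\xi\,\mathbb E_0[D_k\,\nu_k(B\cap\mathcal X)]\le e^\xi\sup\nu_k(B),$$
where the supremum is over interactions.

### C.1 Proof of Theorem 6.1

**Lemma C.2.** Let $A\succ0$ with $\mathrm{tr}A\le m/s^2$. A set of diameter at most $2st$ has $N(\hat x,A^{-1})$-measure at most $\Pr(|\zeta_0|\le t)$.

*Proof of Theorem 6.1.* Set
$$\gamma=\sqrt{\frac m{\eta K}},\qquad s=\sqrt{\frac\eta{1+\eta}},\qquad\varrho=\sqrt m+\sqrt{2\log\frac8{\eta\delta}},$$
and let $\mathcal X$ be the ball of radius $\varrho$. Then $\mathrm{tr}A_K=m/s^2$ and $\nu_0(\mathcal X)\ge1-\eta\delta/8$. By (2), $\sigma\gamma\varrho\le1/6$ and $e^\xi\le1+\eta\delta/8$.

Let $\mathcal A$ be a symmetric $\eta$-net of the unit sphere, of size at most $2(3/\eta)^m$. For $a\in\mathcal A$ and $c$ in a minimal $\eta s$-net of $[-\varrho,\varrho]$, define the reward $r^{a,c}$ by
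$$r_1(s_0,\pm a)=\tfrac12\mp\sigma\gamma c,$$
with first-step reward zero for all other actions. These rewards form $\mathcal R$, which has the stated size. By (5), the actions $\pm a$ have values $\frac12+\sigma\pm\sigma\gamma(\langle a,x\rangle-c)$. For $x\in\mathcal X$, no other action is better than either of them.

Put $t=s[(1-\eta)(q-\eta)-\eta]$, so that $\sigma\gamma t=(1-O(\eta))\epsilon_K$. Given the interaction, let $B$ be the set of $x\in\mathcal X$ under which all the returned policies have gap at most $\sigma\gamma t$.

We bound the diameter of $B$. Take $x,x'\in B$, and choose $a\in\mathcal A$ with
$$w:=\langle a,x-x'\rangle\ge(1-\eta)|x-x'|.$$
Choose $c$ within $\eta s$ of $\langle a,x+x'\rangle/2$. Let $\alpha$ be the probability that the policy returned for $r^{a,c}$ plays $a$ first. Its gaps under $x$ and $x'$ are at least
$$\sigma\gamma(1-\alpha)(w-2\eta s)\qquad\text{and}\qquad\sigma\gamma\alpha(w-2\eta s).$$
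Hence $w-2\eta s\le2t$. For deterministic policies $\alpha\in\{0,1\}$, so the same conclusion holds when $B$ is defined with the threshold $2\sigma\gamma t$. In both cases $\mathrm{diam}\,B\le2s(q-\eta)$.

Draw $x$ from $\nu_0$ conditioned on $\mathcal X$. By Lemmas C.1 and C.2 and by (6), the probability that $x\in B$ is at most
$$\frac{1+\eta\delta/8}{1-\eta\delta/8}\Big(1-\delta-\frac{\eta\delta}2\Big)<1-\delta .$$
So some $x$ has failure probability greater than $\delta$. ∎

### C.2 Proof of Theorem 6.2

Fix $\eta$. Here $o(1)$ tends to zero as $m\to\infty$, uniformly over the algorithm, $H$ and $K\ge d^8$. Set
$$\gamma=\sqrt{m/K},\qquad\mathcal X=\{x:(1-\eta)m\le|x|^2\le(1+\eta)m\},\qquad M=\lceil2^{m/2}e^{2\eta m}\rceil,\qquad c=e^{2\eta}/\sqrt2 .$$
With $\varrho=\sqrt{2m}$ we have $\xi=O(m^3/\sqrt K)=o(1)$.

We need a code with a soft-covering property (Wyner, 1975; Cuff, 2016) and a list-decoding property (Elias, 1957).

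**Lemma C.3.** There are points $x_1,\dots,x_M$, with empirical measure $\hat\nu$, and a number $\Lambda=O(m^3)$ such that:

1. For all polynomials $p_1,p_2$ of degree at most two, the set $E=\mathcal X\cap\{p_1>0\}\cap\{p_2\ge0\}$ satisfies $\hat\nu(E)\ge(1-1/m)\nu_0(E)-m\Lambda/M$.
2. For every $v\in\mathbb R^m$, at most $\Lambda+4$ points $x_j\in\mathcal X$ satisfy $\langle x_j,v\rangle>c|x_j||v|$.

*Proof of Theorem 6.2.* Let $\mathcal A=\{x_j/|x_j|:x_j\in\mathcal X\}$, which is nonempty by part 1 of Lemma C.3. Let the first-step reward be zero. Draw a first action $\hat a$ from the returned policy, and include this randomness in the seed.

For every $k$ we have $A_k\succeq I$ and $\mathrm{tr}A_k\le2m$. Therefore
$$\mathrm{tr}A_k^{-1}\ge m/2,\qquad\det A_k\le2^m.\tag{11}$$
We first analyze the algorithm under $\mathbb Q$, where $x$ is not tied to the code.

**Step 1: typical events.** Fix $m^2+1$ checkpoints from $0$ to $K$, spaced at most $2K/m^2$ apart. Define the lists
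$$\mathcal L_k=\{a\in\mathcal A:\langle a,\hat x_k\rangle>c|\hat x_k|\}.$$
Each has size at most $\Lambda+4$. We claim that, outside a set of $\mathbb Q$-measure $o(1)$, every checkpoint $k$ satisfies:

- **(E1)** $|x-\hat x_k|^2\ge(\frac12-\eta)m$ and $|\langle\hat x_k,x-\hat x_k\rangle|\le\eta\sqrt m\,|\hat x_k|$.
- **(E2)** $\langle a,x-\hat x_k\rangle\le\eta\sqrt m$ for all $a\in\mathcal L_k$, and also for $a=\hat a$ when $k=K$.
- **(E3)** $\|x-\hat x_k\|_{A_k}^2\ge(1-\eta)m$.

Indeed, fix the first $k$ episodes and draw $x$ from $\nu_k$. By $A_k^{-1}\preceq I$, (11) and Gaussian concentration, each inequality fails with probability at most $2\exp(-\Omega(\eta^2m))$. There are polynomially many inequalities, so Lemma C.1 gives the claim.

Expanding $|x|^2\le(1+\eta)m$ and using (E1) gives
$$\big(|\hat x_k|/\sqrt m-\eta\big)^2\le\tfrac12+2\eta+\eta^2.$$
Hence $|\hat x_k|\le(1+4\eta)\sqrt{m/2}$, and
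$$c|\hat x_k|\le\tau:=\tfrac12e^{6\eta}\sqrt m\quad\text{at every checkpoint.}\tag{12}$$

For consecutive checkpoints $k<k'$,
$$A_{k'}(\hat x_{k'}-\hat x_k)=\gamma\sum_{k<i\le k'}\big(y_i-\gamma\langle a_i,x\rangle\big)a_i+\gamma^2\sum_{k<i\le k'}\langle a_i,x-\hat x_k\rangle a_i ,$$
where $(k'-k)\gamma^2\le2/m$. Under $\Pr_x$ the first term is a sum of martingale differences. By Azuma's inequality, each of its coordinates exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2m/16)$. The second term has norm at most $(2/m)|x-\hat x_k|\le6/\sqrt m$. So outside a further set of measure $o(1)$,
$$|\hat x_{k'}-\hat x_k|\le2\eta\sqrt m\quad\text{for all consecutive checkpoints.}\tag{13}$$

**Step 2: the returned action is poor.** On these events we claim that
$$\langle\hat a,x\rangle\le\tau+3\eta\sqrt m.\tag{14}$$
If $\langle\hat a,\hat x_K\rangle\le\tau$, this follows from (E2).

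Otherwise, let $k'$ be the first checkpoint with $\langle\hat a,\hat x_{k'}\rangle>\tau$. It is not $0$, because $\hat x_0=0$. By (13), $\langle\hat a,\hat x_{k'}\rangle\le\tau+2\eta\sqrt m$. By (12), $\hat a\in\mathcal L_{k'}$. Then (E2) at $k'$ gives (14).

**Step 3: passing to the code.** Let $B$ be the halfspace of parameters satisfying (14). It is determined by the interaction. Write $f=f_K$. For $x\in\mathcal X$ satisfying (E3), (11) gives
$$\log f(x)=\tfrac12\log\det A_K-\tfrac12\|x-\hat x_K\|_{A_K}^2+\tfrac12|x|^2\le\log\bar f,\qquad\bar f:=2^{m/2}e^{\eta m}.$$
Let $B'=B\cap\mathcal X\cap\{f\le\bar f\}$. Since $\nu_0(\mathcal X)=1-o(1)$, Steps 1 and 2 give $\mathbb Q(x\in B')=1-o(1)$. By Lemma C.1,
$$\mathbb E_0[D_K\,\nu_K(B')]\ge1-o(1).$$

The function $\log f$ is quadratic. So part 1 of Lemma C.3 applies to $B\cap\mathcal X\cap\{f>t\}$, for every $t>0$ and every interaction. Integrating over $0<t<\bar f$ gives
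$$\int_{B\cap\mathcal X}f\,d\hat\nu\ge\Big(1-\frac1m\Big)\int_{B\cap\mathcal X}\min(f,\bar f)\,d\nu_0-\frac{m\Lambda\bar f}M\ge\nu_K(B')-o(1).$$
Here we used $\bar f/M\le e^{-\eta m}$. By Lemma C.1 again,
$$\int_{\mathcal X}{\Pr}_x(x\in B)\,\hat\nu(dx)\ge e^{-\xi}\,\mathbb E_0\Big[D_K\int_{B\cap\mathcal X}f\,d\hat\nu\Big]\ge1-o(1).$$
So there is a codeword $x\in\mathcal X$ under which (14) holds with probability $1-o(1)$.

**Step 4: the gap.** Fix this codeword. By Markov's inequality, with probability $1-o(1)$ the returned policy puts mass at least $1-\eta$ on actions that satisfy (14). Its mean value of $\langle a,x\rangle$ is then at most $(\frac12+O(\eta))\sqrt m$. The action $x/|x|$ is available and achieves $|x|\ge(1-\eta)\sqrt m$. By (5), the gap is at least
$$(\tfrac12-O(\eta))\,\sigma\gamma\sqrt m=(\tfrac12-O(\eta))\,\sigma m/\sqrt K.\qquad∎$$

### C.3 Proofs of Corollaries 6.3 and 6.4

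*Proof of Corollary 6.3.* The equation $\epsilon=c\,\epsilon_K$ has the solution $K=c^2\sigma^2mq^2/\epsilon^2$. For $c\in\{\frac12,1,2\}$ and $\epsilon$ as stated, all values of $K$ within a constant factor of this one satisfy (2) and $K\ge d^8$. A lower bound for $K$ episodes also applies to fewer episodes.

Theorems 4.1 and 6.1, with $c=1$ and $c=2$, give the first two formulas. For the rest, take $d$ so large that $q^2$ and $m$ both equal $(1\pm O(\eta))d$ and Theorem 5.1 applies with $N=1$. That theorem bounds $K_{\rm one}$ from above using deterministic policies. Theorem 6.2 bounds $K_{\rm known}$ from below for randomized policies. Finally, $K_{\rm known}\le K_{\rm one}$. ∎

*Proof of Corollary 6.4.* For the upper bound, assume the arms span $\mathbb R^m$. By the Kiefer–Wolfowitz theorem there is a design on at most $m(m+1)/2$ arms whose second-moment matrix $G$ has $\|a\|_{G^{-1}}^2\le m$ for every arm. Collect two batches of nominal sizes $n$ and $n'$, rounding the counts up. Rounding costs at most $m(m+1)\le\eta K$ samples.

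Put $g^a=\sigma G^{-1/2}a$ and $u^*=G^{1/2}\theta^*/\sigma$. The mean of arm $a$ is exactly $\langle g^a,u^*\rangle$, and $|g^a|\le\Gamma$. The least-squares errors $\sqrt n\,e$ and $\sqrt{n'}\,e'$ are exactly Gaussian with covariance at most $I$. Run Algorithm 1 with exact maximization of $U^a(u)=\langle g^a,u\rangle$. The proofs of (3) and of Theorem 5.1 give gap at most $(\frac12+O(\eta))\sigma m/\sqrt K$.

For the lower bound, let the observed reward be $\sigma y_k$, where $y_k\sim N(\gamma\langle a_k,x\rangle,1)$. Lemma C.1 then holds with $\xi=0$. The proof of Theorem 6.2 applies with Azuma's inequality replaced by its sub-Gaussian version, and gives gap at least $(\frac12-O(\eta))\sigma m/\sqrt K$. Solving for $K$ completes the proof. ∎

## D Missing Proofs in Appendix C

### D.1 Proof of Lemma C.1

Let $t_i=\gamma\langle a_i,x\rangle$, so that $W_k(x)=\prod_{i\le k}(1+y_it_i)$. Define
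$$\Psi_k(x)=\exp\sum_{i\le k}\big(y_it_i-t_i^2/2\big),\qquad D_k=\int\Psi_k\,d\nu_0 .$$
For $|t|\le1/2$ we have $|\log(1+t)-t+t^2/2|\le|t|^3$. Since $y_i^2=1$, this gives $|\log W_k-\log\Psi_k|\le\xi$ on $\mathcal X$. Completing the square gives $\Psi_k=D_kf_k$.

Under $\Pr_0$ each $y_i$ is a fair sign given the past, and $\cosh t\le\exp(t^2/2)$. Hence $\mathbb E_0\Psi_k(x)\le1$ for every $x\in\mathbb R^m$, and so $\mathbb E_0D_k\le1$. The last claim follows from
$$\mathbb Q(x\in B)=\mathbb E_0\int_{B\cap\mathcal X}W_k\,d\nu_0.\qquad∎$$

### D.2 Proof of Lemma C.2

Translate so that $\hat x=0$. Replace the set by its closed convex hull $E$, which has the same diameter. The measure $\nu=N(0,A^{-1})$ is symmetric and log-concave, so $\nu(E)\le\nu(\frac12(E-E))$. The set $\frac12(E-E)$ lies in the centered ball of radius $st$.

Let $\exp(w_1),\dots,\exp(w_m)$ be the eigenvalues of $A^{-1}$. That ball has measure
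$$P(w)=\Pr\Big(\sum_i\exp(w_i+\log\zeta_{0,i}^2)\le s^2t^2\Big).$$
Each $\log\zeta_{0,i}^2$ has a log-concave density, and the constraint is jointly convex in $w$ and these variables. By Prékopa's theorem $P$ is log-concave. It is also invariant under permutations. So $P(w)$ does not decrease when every $w_i$ is replaced by the average $\bar w$; this is the inequality of Okamoto (1960).

By the AM–GM inequality, $\exp(\bar w)\ge m/\mathrm{tr}A\ge s^2$. Hence $P(w)\le\Pr(|\zeta_0|\le t)$. ∎

### D.3 Proof of Lemma C.3

Draw the points independently from $\nu_0$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter function $\mathbb S$, put $\Lambda=4\log(16\,\mathbb S(2M))$. Each of the following holds for all sets $E$ in the class with probability at least $3/4$:
$$\nu_0(E)-\hat\nu(E)\le\sqrt{\nu_0(E)\Lambda/M},\qquad\hat\nu(E)-\nu_0(E)\le\sqrt{\hat\nu(E)\Lambda/M}.$$

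Apply this to the sets in part 1. Polynomials of degree at most two form a vector space of dimension $O(m^2)$. By Sauer's lemma, $\Lambda=O(m^2\log M)=O(m^3)$. Fix points for which both inequalities hold. By AM–GM, the first gives part 1, and the second gives
$$\hat\nu(E)\le2\nu_0(E)+\Lambda/M.\tag{15}$$

For part 2 we may take $|v|=1$. The cone $\{x:\langle x,v\rangle>c|x|\}$ equals
$$\{\langle x,v\rangle^2-c^2|x|^2>0\}\cap\{\langle x,v\rangle\ge0\},$$
so its intersection with $\mathcal X$ belongs to the class.

A point of this cone in the unit ball satisfies $|x|^2\le|x|<\langle x,v\rangle/c$. It therefore lies in the ball with center $v/(2c)$ and radius $1/(2c)$. By rotation invariance, the $\nu_0$-measure of the cone equals its volume fraction in the unit ball. This is at most
$$(2c)^{-m}=2^{-m/2}e^{-2\eta m}\le2/M.$$
By (15), the cone contains at most $\Lambda+4$ of the points $x_j\in\mathcal X$. ∎
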